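\documentclass[final,onecolumn]{IEEEtran}
\usepackage{amsmath,amssymb,amsthm}

\theoremstyle{definition}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{example}{Example}

\newcommand{\bra}[1]{\langle#1|}
\newcommand{\ket}[1]{|#1\rangle}
\newcommand{\braket}[2]{\langle#1|#2\rangle}
\newcommand{\cN}{\mathcal{N}}
\newcommand{\Z}{\mathbb{Z}}
\newcommand{\I}{\mathbb{I}}
\newcommand{\CNS}{C_{0,\mathrm{NS}}}

\begin{document}

\title{On the One-Shot Non-signalling-Assisted Zero-Error Capacity of Channels Induced by Cyclotomic Circulant Graphs: A Short Proof}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Lai and Duan attached a pure-state channel to each edge-transitive circulant graph $G$ defined by equal-sized cyclotomic cosets, and found its zero-error classical capacity under the assistance of quantum non-signalling correlations. The capacity is $\log\lfloor\vartheta(G)\rfloor$ for one channel use and $\log\vartheta(G)$ asymptotically, where $\vartheta(G)$ is the Lov\'asz number. We give a simpler proof of their theorem. Both formulas follow from a new solution of the underlying semidefinite program, which is made of $2\times2$ blocks and is feasible by inspection. The optimality of the particular solution of Lai and Duan follows from one sum-of-squares identity, whether or not the cosets have equal size. The block solution also shows that every non-complete circulant graph of odd order has an optimal orthonormal representation whose channel satisfies the two formulas.
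\end{abstract}

\section{Introduction}

The theory of zero-error communication began with Shannon~\cite{Shannon56}. He described a classical channel by its \emph{confusability graph} $G$, in which two inputs are adjacent when they can produce a common output. One use of the channel carries $\alpha(G)$ messages without error, where $\alpha(G)$ is the independence number. The rate for many uses is much harder to find, and Lov\'asz introduced the number $\vartheta(G)$ to bound it from above~\cite{Lov79}.

Duan and Winter turned this bound into a capacity by allowing the sender and the receiver to share \emph{quantum non-signalling correlations} (QNSCs)~\cite{DW16}, following the classical treatment of Cubitt \emph{et al.}~\cite{CLMW11}. With this assistance, one use of a classical-quantum (CQ) channel $\cN$ carries $\lfloor\Upsilon(\cN)\rfloor$ messages, where $\Upsilon(\cN)$ is given by a semidefinite program (SDP). If the outputs of $\cN$ form an optimal orthonormal representation of $G$, the asymptotic capacity $\CNS(\cN)$ is $\log\vartheta(G)$. Duan and Wang showed that borrowing one noiseless bit already brings the one-shot SDP of a CQ channel up to its asymptotic value~\cite{DW15}. Without that bit, $\log\Upsilon(\cN)$ can be smaller than $\CNS(\cN)$.

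Lai and Duan found a family of channels for which there is no such loss \cite[Theorem~3]{LD17}. For an edge-transitive circulant graph $G$ defined by equal-sized cyclotomic cosets, and a channel $\cN$ built from the eigenvalues of $G$, they proved that
\begin{align}
\Upsilon(\cN)=\vartheta(G)\qquad\text{and}\qquad \CNS(\cN)=\log\vartheta(G), \label{eq:goal}
\end{align}
and that a certain explicit solution of the SDP is optimal. The main work is to show that this solution is positive semidefinite. They evaluate its entries by character sums, pass to a similar stochastic matrix, and apply Gershgorin's theorem. We know of no other proof of the one-shot formula.

In this article we prove their whole theorem more simply. Its two assertions are treated as follows.
\begin{enumerate}
\item The formulas (\ref{eq:goal}) do not depend on the arithmetic of cosets. The output vector for input $0$ has equal coordinates at $a$ and $-a$, so it is orthogonal to $\ket{a}-\ket{{-a}}$. These differences are orthogonal to each other, and for a non-complete graph of odd order a weighted sum of their projectors solves the SDP (Theorem~\ref{thm:pair}).
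\item The solution of Lai and Duan is positive semidefinite because of the identity (\ref{eq:sos}) below (Theorem~\ref{thm:main}). This argument is independent of the first, and it proves the entire theorem by itself.
\end{enumerate}
Like the original proof, ours starts from the Duan--Winter SDP and uses Lov\'asz's formula for $\vartheta$ of a regular edge-transitive graph. No result of \cite{LD17} is assumed, and neither is the asymptotic theorem of \cite{DW16}.

The channel, the cyclically symmetric form of the solutions, and the solution (\ref{eq:LD}) are due to Lai and Duan. Our first construction is related to the exclusion of group-generated states, where one also cancels Fourier amplitudes against each other \cite{JRS25,DLBSM25,YW25}. In particular, Diebra \emph{et al.} noted that perfect exclusion is possible whenever the largest eigenvalue of the Gram matrix is repeated~\cite{DLBSM25}. The identity (\ref{eq:sos}) is the familiar positivity of a graph Laplacian, and the bound it yields is a weighted form of Selberg's extension of Bessel's inequality (see \cite{Kubo91}).

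Secs.~\ref{sec:graphs} and~\ref{sec:sdp} recall the Lov\'asz number and the SDP. The proofs are in Sec.~\ref{sec:circ}. Sec.~\ref{sec:ext}, which is not needed for the theorem of Lai and Duan, treats circulant graphs of odd order without assuming edge-transitivity. We close with some comments in Sec.~\ref{sec:disc}.

\section{Graphs and the Lov\'asz Number}\label{sec:graphs}

Our graphs have vertex set $\Z_n$ with $n\geq2$, and indices are read modulo $n$. We write $[M]_{j,k}$ for the entries of a matrix $M$, $\I$ for the identity matrix, and $A_G$ for the adjacency matrix of $G$. A graph is \emph{edge-transitive} if its automorphism group acts transitively on its edges.

An \emph{orthonormal representation} of $G$ is a family of unit vectors $\{\ket{u_k}\}$ such that $\braket{u_j}{u_k}=0$ for distinct nonadjacent vertices $j,k$. The \emph{Lov\'asz number} is
\begin{align}
\vartheta(G)=\min\ \max_k\frac{1}{|\braket{c}{u_k}|^2}, \label{eq:theta}
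\end{align}
where the minimum is over all orthonormal representations and all unit vectors $\ket{c}$, called \emph{handles}.\footnote{Real and complex vectors give the same number: adjust the phases so that $\braket{c}{u_k}\geq0$, and regard $\mathbb{C}^d$ as $\mathbb{R}^{2d}$.} A representation that attains the minimum is \emph{optimal}. Bessel's inequality gives $\vartheta(G)\geq\alpha(G)$, so $\vartheta(G)\geq2$ unless $G$ is complete.

If $G$ is regular, edge-transitive and has an edge, then \cite[Theorem~9]{Lov79}
\begin{align}
\vartheta(G)=\frac{-n\lambda_{\min}}{\lambda_{\max}-\lambda_{\min}}, \label{eq:lovasz}
\end{align}
where $\lambda_{\max}$ and $\lambda_{\min}$ are the extreme eigenvalues of $A_G$.

\section{Zero-Error Communication with Non-Signalling Assistance}\label{sec:sdp}

A family of unit vectors $\{\ket{u_k}\}$ \emph{induces} the CQ channel $\cN:\ket{k}\bra{k}\mapsto P_k=\ket{u_k}\bra{u_k}$. Duan and Winter proved that its one-shot QNSC-assisted zero-error classical capacity is $\log\lfloor\Upsilon(\cN)\rfloor$, where \cite{DW16}
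\begin{align}
\Upsilon(\cN)=\max\ &\sum_k s_k \notag\\
\text{subject to: }& s_k\geq0,\quad 0\leq R_k\leq s_k(\I-P_k), \label{eq:SDP}\\
&\sum_k(s_kP_k+R_k)=\I. \notag
\end{align}
The asymptotic capacity is $\CNS(\cN)=\lim_{m\to\infty}\frac1m\log\Upsilon(\cN^{\otimes m})$.

We need two standard bounds \cite{DW16}. If a unit vector $\ket{c}$ satisfies $|\braket{c}{u_k}|^2=1/\eta$ for all $k$, then
\begin{align}
\Upsilon(\cN)^m\leq\Upsilon(\cN^{\otimes m})\leq\eta^m,\qquad m\geq1. \label{eq:sandwich}
\end{align}
For the first, put $T_k=s_kP_k+R_k$. The operator constraints become $s_kP_k\leq T_k\leq s_k\I$ and $\sum_kT_k=\I$, and these are preserved by tensor products. For the second, take the expectation of the last constraint for $\cN^{\otimes m}$ in the state $\ket{c}^{\otimes m}$. Each output projector has expectation $\eta^{-m}$, and the remaining terms are nonnegative.

\section{Circulant Graphs}\label{sec:circ}

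We describe the channel and reduce the SDP to finding one matrix with a prescribed diagonal. We then exhibit two such matrices.

\subsection{The Representation and Its Channel}

Let $\omega=e^{2\pi i/n}$, let $\{\ket{a}:a\in\Z_n\}$ be the standard basis of $\mathbb{C}^n$, and define $U$ by $U\ket{a}=\omega^{-a}\ket{a}$. Given weights $\mu_a$ with
\begin{align}
\mu_0=1,\qquad 0\leq\mu_a=\mu_{-a}\leq1, \label{eq:weights}
\end{align}
we put
\begin{align}
\eta=\sum_a\mu_a,\qquad \ket{u_k}=U^k\sum_a\sqrt{\mu_a/\eta}\,\ket{a},\qquad k\in\Z_n. \label{eq:vectors}
\end{align}
These are unit vectors with $\braket{0}{u_k}=1/\sqrt{\eta}$ and $[P_k]_{a,a}=\mu_a/\eta$.

Let $C=-C$ be a nonempty subset of $\Z_n\setminus\{0\}$. In the \emph{circulant graph} $G=X(\Z_n,C)$, the vertices $j$ and $k$ are adjacent when $j-k\in C$. The eigenvalues of $A_G$ are $\lambda_a=\sum_{l\in C}\omega^{la}=\lambda_{-a}$. They sum to zero and the largest is $\lambda_0=|C|$, so $\lambda_{\min}<0$. The representation of Lai and Duan is (\ref{eq:vectors}) with
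\begin{align}
\mu_a=\frac{\lambda_a-\lambda_{\min}}{\lambda_0-\lambda_{\min}},\qquad\text{so that}\qquad \eta=\frac{-n\lambda_{\min}}{\lambda_0-\lambda_{\min}}. \label{eq:mu}
\end{align}
We denote the channel it induces by $\cN_G$. By Fourier inversion,
\begin{align}
\braket{u_j}{u_k}=\frac1\eta\sum_a\mu_a\omega^{a(j-k)}=\delta_{j,k}+\frac{[A_G]_{j,k}}{-\lambda_{\min}}\geq0, \label{eq:gram}
\end{align}
so this is indeed an orthonormal representation of $G$. When $G$ is edge-transitive, (\ref{eq:lovasz}) gives $\eta=\vartheta(G)$.

\begin{lemma}\label{lem:diag}
Let $\cN$ be induced by the vectors (\ref{eq:vectors}), with any weights (\ref{eq:weights}). Suppose a matrix $W$ satisfies
\begin{align}
0\leq W\leq\eta(\I-P_0)\qquad\text{and}\qquad [W]_{a,a}=1-\mu_a\ \text{ for all }a. \label{eq:W}
\end{align}
Then $s_k=\eta/n$, $R_k=\frac1nU^kWU^{-k}$ is an optimal solution of (\ref{eq:SDP}). Moreover, $\Upsilon(\cN)=\eta$ and $\CNS(\cN)=\log\eta$.
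\end{lemma}
\begin{proof}
Conjugating the inequalities in (\ref{eq:W}) by $U^k$ gives the constraints on $R_k$. The matrix $\eta P_0+W$ has unit diagonal, and averaging over the powers of $U$ erases the off-diagonal entries. Hence
\[
\sum_k(s_kP_k+R_k)=\frac1n\sum_kU^k(\eta P_0+W)U^{-k}=\I.
\]
The solution is therefore feasible with value $\eta$. Now (\ref{eq:sandwich}) with $\ket{c}=\ket{0}$ gives $\Upsilon(\cN^{\otimes m})=\eta^m$ for every $m$.
\end{proof}

\subsection{A Block Solution for Odd Order}

\begin{theorem}\label{thm:pair}
Let $\cN$ be induced by the vectors (\ref{eq:vectors}), with any weights (\ref{eq:weights}). If $n$ is odd and $\eta\geq2$, then $\Upsilon(\cN)=\eta$ and $\CNS(\cN)=\log\eta$. In particular, $\cN_G$ satisfies (\ref{eq:goal}) for every non-complete edge-transitive circulant graph $G=X(\Z_n,C)$ of odd order.
\end{theorem}
\begin{proof}
Put
\begin{align}
W=\sum_{a=1}^{(n-1)/2}(1-\mu_a)\ket{w_a}\bra{w_a},\qquad \ket{w_a}=\ket{a}-\ket{{-a}}. \label{eq:pair}
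\end{align}
Its diagonal entries are $1-\mu_a$, also at $a=0$ since $\mu_0=1$. The vectors $\ket{w_a}$ have squared norm $2$ and are orthogonal to each other. They are orthogonal to $\ket{u_0}$ because $\mu_a=\mu_{-a}$. Thus $0\leq W\leq2(\I-P_0)$, and Lemma~\ref{lem:diag} applies. For the last assertion, note that $\eta=\vartheta(G)\geq2$.
\end{proof}

\begin{example}
The pentagon $X(\Z_5,\{1,4\})$ has $\mu_{\pm1}=(\sqrt5-1)/2$ and $\mu_{\pm2}=0$. The matrix $W=\frac{3-\sqrt5}{2}\ket{w_1}\bra{w_1}+\ket{w_2}\bra{w_2}$ shows that $\Upsilon(\cN_G)=\sqrt5$.
\end{example}

\subsection{Graphs Defined by Cyclotomic Cosets}

Let $q$ be a unit of $\Z_n$. The \emph{cyclotomic cosets} modulo $n$ over $q$ are the orbits $C_{(s)}=\{s,sq,sq^2,\dots\}$. We assume $C_{(1)}=C_{(-1)}$, so that $G=X(\Z_n,C_{(1)})$ is a circulant graph.

Lai and Duan also assume that $G$ is edge-transitive and that the nonzero cosets have equal size, and they set aside the trivial case of a single nonzero coset, where $G$ is complete. Then $n$ is odd. Otherwise $\{n/2\}$ would be a coset, which would force $|C_{(1)}|=1$, $-1=1$ and $n=2$. So Theorem~\ref{thm:pair} has already proved their capacity formulas.

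The next theorem includes their explicit solution. It contains all of \cite[Theorem~3]{LD17}, and it drops the assumptions that the cosets have equal size and that $\beta$ is a unit. Edge-transitivity turns out to be automatic.

\begin{theorem}\label{thm:main}
Suppose $q$ is a unit of $\Z_n$ with $C_{(1)}=C_{(-1)}$, and let $G=X(\Z_n,C_{(1)})$. Then
\[
\Upsilon(\cN_G)=\vartheta(G)\qquad\text{and}\qquad\CNS(\cN_G)=\log\vartheta(G).
\]
Furthermore, choose any $\beta\in\Z_n$ with $\lambda_\beta=\lambda_{\min}$, and let $x_j=\frac{\lambda_{j\beta}-\lambda_\beta}{\lambda_0-\lambda_\beta}$. Then $x_0=1$, $x_j=0$ for $j\in C_{(1)}$, and
\begin{align}
s_k=\frac{\vartheta(G)}{n},\qquad R_k=U^kR_0U^{-k},\qquad R_0=\frac1n\Big(\I-\sum_jx_jP_j\Big) \label{eq:LD}
\end{align}
is an optimal solution of (\ref{eq:SDP}).
\end{theorem}
\begin{proof}
The set $C=C_{(1)}$ is a multiplicative group. For $l\in C$, the automorphism $j\mapsto lj+k$ takes the edge $\{0,1\}$ to $\{k,k+l\}$, so $G$ is edge-transitive and $\eta=\vartheta(G)$. We have $x_j=\mu_{j\beta}\geq0$ and $x_0=1$. For $l\in C$, the equality $lC=C$ gives $\lambda_{l\beta}=\lambda_\beta$, that is, $x_l=\mu_{l\beta}=0$.

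By (\ref{eq:mu}) and (\ref{eq:vectors}),
\[
x_j=\frac{\eta}{n}+\frac{1}{\lambda_0-\lambda_\beta}\sum_{l\in C}\omega^{jl\beta}
\qquad\text{and}\qquad
\sum_j\omega^{jb}\ket{u_j}=n\sqrt{\mu_b/\eta}\,\ket{b}.
\]
The last vector vanishes for $b=l\beta$, so $\sum_jx_j\ket{u_j}=\sqrt{\eta}\,\ket{0}$. Taking inner products with $\ket{0}$ and with $\ket{u_k}$, we get
\begin{align}
\sum_jx_j=\eta\qquad\text{and}\qquad\sum_jx_j\braket{u_k}{u_j}=1\ \text{ for all }k. \label{eq:sums}
\end{align}

Let $D=\sum_jx_jP_j$. The inner products (\ref{eq:gram}) are real, so expanding and using the second equation of (\ref{eq:sums}) gives
\begin{align}
\frac12\sum_{j,k}x_jx_k\braket{u_j}{u_k}\,\big(\ket{u_j}-\ket{u_k}\big)\big(\bra{u_j}-\bra{u_k}\big)=D-D^2. \label{eq:sos}
\end{align}
Every coefficient on the left is nonnegative. Hence $D^2\leq D$, and so $D\leq\I$. Also $D\geq x_0P_0=P_0$, and $[D]_{a,a}=\mu_a$ by the first equation of (\ref{eq:sums}). Since $\eta\geq1$, the matrix $W=\I-D$ satisfies (\ref{eq:W}), and Lemma~\ref{lem:diag} completes the proof.
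\end{proof}

\textbf{Remark:} The proof applies unchanged when $C$ is any group of units of $\Z_n$ that contains $-1$, cyclic or not.

\section{General Circulant Graphs of Odd Order}\label{sec:ext}

Without edge-transitivity, the weights (\ref{eq:mu}) need not give an optimal representation. Theorem~\ref{thm:pair} allows other weights, and suitable ones come from the usual symmetrization of the SDP for $\vartheta$ (see, for instance, \cite{DLV13}).

\begin{corollary}\label{cor:odd}
Every non-complete circulant graph $G$ of odd order has an optimal orthonormal representation whose induced channel satisfies (\ref{eq:goal}).
\end{corollary}
\begin{proof}
Write $\vartheta=\vartheta(G)$. By \cite[Theorem~3]{Lov79}, there is a real symmetric matrix $B\leq\vartheta\I$ with $[B]_{j,k}=1$ whenever $j$ and $k$ are equal or nonadjacent. Averaging over the cyclic shifts, we may take $B$ to be circulant. Let $J$ be the all-ones matrix and put $M=\I+(J-B)/\vartheta$. This is a real symmetric circulant matrix with unit diagonal. It vanishes at distinct nonadjacent pairs, and $M\geq J/\vartheta$. Its eigenvalues $\nu_a=\sum_j[M]_{0,j}\omega^{ja}$ therefore satisfy
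\[
\nu_a=\nu_{-a}\geq0,\qquad \nu_0\geq n/\vartheta,\qquad \sum_a\nu_a=n.
\]

The vectors $\ket{u_k}=U^k\sum_a\sqrt{\nu_a/n}\,\ket{a}$ have Gram matrix $M$, so they form an orthonormal representation of $G$. Taking $\ket{a}$ as the handle in (\ref{eq:theta}) shows that $\nu_a\leq n/\vartheta$ for every $a$. Thus the weights $\mu_a=\vartheta\nu_a/n$ satisfy (\ref{eq:weights}), and our vectors are those of (\ref{eq:vectors}) with $\eta=\vartheta\geq2$. The representation is optimal, with handle $\ket{0}$, and Theorem~\ref{thm:pair} applies.
\end{proof}

\textbf{Remark:} Adjacent vertices may receive orthogonal vectors here, so the confusability graph of the channel can be a proper spanning subgraph of $G$.

\section{Discussion}\label{sec:disc}

The capacity formulas of Lai and Duan rest on the symmetry $a\mapsto-a$, which every circulant graph has. The solution (\ref{eq:pair}) is written in its own eigenvectors, so it needs no eigenvalue estimate, and one does not have to know where $\lambda_{\min}$ occurs.

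For the original solution (\ref{eq:LD}), the identity (\ref{eq:sos}) replaces the evaluation of the off-diagonal entries of $D$, the diagonal similarity, and Gershgorin's theorem. It also avoids a small repair. The diagonal matrix used in \cite{LD17} is singular because $\mu_\beta=0$, so that argument should first be restricted to the support of $\ket{u_0}$. Neither of our proofs uses the dual SDP or the multiplicativity of $\vartheta$.

Lai and Duan asked which other graphs have an optimal representation with $\Upsilon(\cN)=\vartheta(G)$, and Corollary~\ref{cor:odd} adds the non-complete circulant graphs of odd order. For even $n$ the coordinate $n/2$ has no partner, and this can defeat Lemma~\ref{lem:diag}. For example, take $n=4$ and $(\mu_0,\dots,\mu_3)=(1,1,\frac12,1)$. The only positive semidefinite matrix with the required diagonal is $\frac12\ket{2}\bra{2}$, which does not annihilate $\ket{u_0}$. We do not settle the question for general circulant graphs of even order, or for arbitrary graphs.

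\end{document}
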